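# Exact semidefinite tests for copositivity over regular convex quadratic regions of dimension at least four

Claude

*Autonomous unpublished manuscript*

## Abstract

A region has an exact semidefinite test if the quadratic functions that are nonnegative on it are the solutions of a linear matrix inequality (LMI), with auxiliary variables allowed. We classify the regions with this property among convex bodies of dimension at least four that are defined by linear and second-order cone constraints with linearly independent active gradients. An exact test exists if and only if no three constraints are active at one point, and each connected set on which two are active lies in a hyperplane. When it exists, a known explicit test, applied piece by piece, is already exact. In particular, in dimension at least four there is no exact semidefinite formulation, of any size, for a ball with two crossing cuts or for two ellipsoids in general position whose boundaries meet. The obstruction is local and also applies to nonconvex constraints.

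## 1 Introduction

A quadratic form is *copositive over a set* if it is nonnegative on that set. For the nonnegative orthant this is ordinary matrix copositivity, for which Parrilo [15] built a hierarchy of sufficient LMI conditions. His two motivating applications concern other regions: the feasible set of a quadratic program, and a cell on which a piecewise quadratic Lyapunov function must be positive. In both, the form depends on decision variables. One therefore wants a single LMI that describes all the nonnegative forms on the region. We call such an LMI an *exact test*.

Few exact tests are known. The S-lemma handles one quadratic constraint. Diananda's theorem [8] handles polytopes of dimension at most three [1]. A ball with one linear cut was treated by Sturm and Zhang [19], with two parallel cuts in [20, 5], and with any number of non-intersecting cuts by Burer and Yang [6]. The intersection of two balls was treated in [11].

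The next cases are a ball with two crossing cuts and the intersection of two ellipsoids. The latter is the two-trust-region, or Celis–Dennis–Tapia, problem. Burer and Anstreicher [5] showed that a natural strengthened relaxation has a gap in both cases. To our knowledge it has remained open whether some other semidefinite formulation is exact. Complexity gives no obstruction, since the two-ellipsoid problem can be solved to any accuracy in polynomial time [2].

On the negative side, Scheiderer [18] found the first convex semialgebraic sets without a semidefinite representation. Bodirsky, Kummer and Thom [4] proved that the orthant in $\mathbb R^n$ has no exact test for $n\ge5$. Nishijima [14] extended this to symmetric cones of rank at least five.

We show that the known positive results are essentially the only ones, for convex bodies of dimension at least four whose linear and second-order cone constraints have independent active gradients. Such a body has an exact test precisely when it is assembled from quadrics with non-intersecting cuts (Theorem 2). The proof rests on two new local obstructions. One occurs where two constraints meet in a set that is not flat, and the other where three constraints meet along a curved set.

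Section 2 fixes the notation. Section 3 relates exact tests to sums of squares and shows that two model regions have no exact test. Section 4 finds these models inside general regions and proves the classification. Section 5 treats ellipsoids, the S-procedure and polyhedral cells.

## 2 Background

We identify quadratic forms with symmetric matrices, and linear forms with vectors. A *region* is a closed subset $S$ of the real projective space $\mathbb P^d$. A closed subset of $\mathbb R^d$ is identified with its projective closure, and a quadratic polynomial with its homogenization. A closed cone in $\mathbb R^{d+1}$ is identified with its image in $\mathbb P^d$.

Let $\mathcal C(S)$ be the cone of quadratic forms that are nonnegative on $S$. The region *has an exact test* if
$$\mathcal C(S)=\{f:\ \exists\lambda\in\mathbb R^k,\ L(f,\lambda)\succeq0\}$$
for some affine symmetric matrix function $L$. The size and the real coefficients of $L$ may depend on $S$ in any way.

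Cones with such a representation are closed under intersection and duality [13]. The dual cone $\mathcal C(S)^*$ consists of the finite sums of matrices $xx^T$ with $x$ representing a point of $S$. For compact $S\subset\mathbb R^d$, an exact test is thus equivalent to a semidefinite representation of $\operatorname{conv}\{(x,xx^T):x\in S\}$.

We use two known results.

- The orthant $\mathbb R^n_+$ has no exact test for $n\ge5$ [4].
- If $X\succeq0$ and $\langle Q,X\rangle\ge0$, then $X$ is a sum of matrices $xx^T$ with $Q(x)\ge0$ [19].

We also need two elementary facts.

**(N)** Suppose that a finite sum of monomials with real exponents is bounded in absolute value, on the open positive orthant, by a sum of monomials with positive coefficients. Then its exponents lie in the convex hull of the exponents of the bound. Otherwise one of its terms would dominate everything else along a suitable monomial curve.

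**(G)** Let $v$ be a vector of linearly independent functions. Let $v_k\to v$ and $f_k\to f$ pointwise, and let $G_k\succeq0$. Suppose that at each point $f_k=v_k^TG_kv_k$ for all large $k$. Then $f=v^TGv$ for some $G\succeq0$. Indeed, evaluation at points where the values of $v$ form a basis shows that $G_k$ is bounded.

A *round cone* is the closure $K$ of one component of $\{Q>0\}$, where the form $Q$ has one positive and at least two negative eigenvalues. It is convex, and $\{Q\ge0\}=K\cup-K$. After homogenization, a strictly feasible convex quadratic or second-order cone inequality becomes a round cone or at most two half-spaces.

For a smooth function $h$ on $\mathbb R^d$, we write $h''$ for the quadratic part of its Taylor expansion at the point under discussion.

## 3 Sums of squares and exact tests

The first lemma is the sum of squares form of the factorization theorem for lifts [10, 18, 9].

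**Lemma 1** *A region $S$ has an exact test if and only if there is a finite-dimensional space $U$ of real functions on the cone over $S$ such that every $f\in\mathcal C(S)$ is a sum of squares of elements of $U$. These functions can be chosen semialgebraic.*

**Proof:** Let $v$ be a basis of such a space. Then $\mathcal C(S)$ consists of the forms $f$ with $f=v^TGv$ for some $G\succeq0$. This identity defines a linear subspace of pairs $(f,G)$, so it gives an exact test.

Conversely, suppose that an exact test exists. Write the closed pointed cone $\mathcal C(S)^*$ as $\{\pi(Z):Z\in\mathcal L,\ Z\succeq0\}$, with $\pi$ linear and $\mathcal L$ a subspace. After restricting to the largest range of a feasible $Z$, we may assume that $\mathcal L$ contains a positive definite matrix.

By semialgebraic choice [3], pick a feasible $Z(x)$ with $\pi(Z(x))=xx^T$. For $f\in\mathcal C(S)$, conic duality gives $G\succeq0$ with $\langle f,\pi(Z)\rangle=\langle G,Z\rangle$ on $\mathcal L$. Hence $f(x)=\|G^{1/2}Z(x)^{1/2}\|_F^2$. Take for $U$ the span of the entries of $Z(x)^{1/2}$. □

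**Lemma 2** *If $S$ has an exact test, then so do the following regions:*

*(a) its union with another region that has an exact test;*

*(b) $S\cap\{Q=0\}$ for any $Q\in\mathcal C(S)$, and in particular every linear section of $S$;*

*(c) every Hausdorff limit of regions $A_kS$, where the $A_k$ are invertible matrices.*

**Proof:** In (a), the cone of nonnegative forms is an intersection. In (b), the dual cone is $\{X\in\mathcal C(S)^*:\langle Q,X\rangle=0\}$.

For (c), view $S_k=A_kS$ and the limit $S_\infty$ as symmetric subsets of the unit sphere. Lemma 1 gives function spaces $U_k$ on $S_k$ of dimension at most some fixed $N$. Only bounded functions occur in the decompositions, so we may assume that $U_k$ consists of bounded functions. Choose an Auerbach basis $u_{k,j}$ of $U_k$ for the supremum norm, padded with zeros to length $N$. Then $|u_{k,j}|\le1$, and the coefficients of any element of $U_k$ are bounded by its norm.

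For each $x\in S_\infty$, choose $x_k\in S_k$ tending to $x$. Let $u_j(x)$ be the limit of $u_{k,j}(x_k)$ along a fixed free ultrafilter.

If $f\in\mathcal C(S_\infty)$, then $f+\varepsilon_k|x|^2\in\mathcal C(S_k)$ for some $\varepsilon_k\to0$. This form is a sum of $N$ squares from $U_k$, with coefficients bounded independently of $k$. In the limit, $f$ is a sum of squares from the span of the $u_j$. Extend the $u_j$ homogeneously and apply Lemma 1. □

We now introduce two regions in $\mathbb P^4$, with coordinates $x_0,\dots,x_4$. Let $\Pi$ be the plane $x_0=x_1=0$, and put
$$W_c=\{(1,w,w^2,y_1,y_2):\ y_1,y_2\ge0\}\cup\Pi,$$
$$W_r=\{(1,w,w^2,z,u):\ u\ge zw\}\cup\Pi.$$
They will model a corner and a ridge, respectively. On $W_r$ we write $\sigma=u-zw$.

The symmetries of these regions let us replace semialgebraic functions by monomials. The argument combines Scheiderer's expansion at a generic point [18] with the fractional exponents of [4].

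**Lemma 3** *If $W_c$ has an exact test, there is a finite-dimensional space $U$ such that every $f\in\mathcal C(W_c)$ is a sum of squares from $U$ for $y>0$, and every element of $U$ is a finite linear combination of monomials*
$$w^jy^\gamma,\qquad j\in\mathbb N,\ \gamma\in\mathbb Q^2.$$
*The same holds for $W_r$, on the set $\sigma>0$, with the monomials $w^jz^i\sigma^\gamma$, where $i,j\in\mathbb N$ and $\gamma\in\mathbb Q$.*

**Proof:** Write $\xi=w$ for $W_c$, and $\xi=(w,z)$ for $W_r$. Take a basis of the semialgebraic space $U_0$ from Lemma 1, restricted to $x_0=1$. There is a nonzero polynomial $D$, in $(\xi,y)$ or in $(\xi,\sigma)$, with the following property. Off $\{D=0\}$, each basis function is a continuous root of a polynomial whose leading coefficient and discriminant divide $D$.

For $W_c$, substitute $y_1=\eta_1$ and $y_2=\eta_1^m\eta_2$, with $m>\deg D$. For $W_r$, put $\eta=\sigma$. In both cases $D$ becomes a monomial in $\eta$ times a polynomial that is nonzero at some point $(\xi_0,0)$.

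The Abhyankar–Jung theorem [16] applies to a monic polynomial whose coefficients are convergent power series in $(\xi-\xi_0,\eta)$ and whose discriminant is a monomial in $\eta$ times a unit. It states that the roots are convergent power series in $\xi-\xi_0$ and $\eta^{1/N}$, for some $N$. We apply it after clearing leading coefficients. On a small box $|\xi-\xi_0|<\delta$, $0<\eta_i<\delta$, every element of $U_0$ is then such a series divided by a monomial in $\eta$.

Define, in the two cases,
$$T_\varepsilon(w,y_1,y_2)=(w_0+\varepsilon w,\ \varepsilon y_1,\ \varepsilon^{m+1}y_2),$$
$$T_\varepsilon(w,z,\sigma)=(w_0+\varepsilon w,\ z_0+\varepsilon z,\ \varepsilon^2\sigma).$$
Each map is induced by a linear automorphism of the region. It sends any given point into the box when $\varepsilon$ is small. For $\varphi\in U_0$, the function $\varphi\circ T_\varepsilon$ is a Puiseux series in $\varepsilon$, and each coefficient is a finite combination of monomials of the stated kind.

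Work modulo the functions that vanish on the box, and choose a basis $\varphi_j$ adapted to the filtration by order in $\varepsilon$. Let $\nu_j$ be the orders and $v_j$ the leading coefficients. The $v_j$ are linearly independent. For equal orders this follows from the choice of basis, and different orders give different weighted degrees. Moreover, $\varepsilon^{-\nu_j}\varphi_j\circ T_\varepsilon\to v_j$ pointwise.

If $f$ is a nonnegative form on the region, then so is $f\circ T_\varepsilon^{-1}$. Hence $f$ is a sum of squares from $U_0\circ T_\varepsilon$ for every $\varepsilon>0$. By (G), it is a sum of squares from the span of the $v_j$. □

**Proposition 1** *The region $W_c$ has no exact test.*

**Proof:** Put $Y=y_1+y_2$ and
$$f=(w^2-1-Y)^2+y_2^2-2wy_2+3Y. \tag{1}$$
This is the restriction of the form $(x_2-x_0-x_3-x_4)^2+x_4^2-2x_1x_4+3x_0(x_3+x_4)$, which is nonnegative on $\Pi$.

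Let $y\ge0$. If $w\le3/2$, then $3Y\ge2wy_2$, so $f\ge0$. If $w\ge3/2$, then
$$f\ge\big[(w^2-1-Y)^2+Y\big]+\big[y_2^2-2(w-1)y_2\big]\ge w^2-\tfrac54-(w-1)^2>0.$$
Thus $f\in\mathcal C(W_c)$.

Let $g=\sum_\gamma p_\gamma(w)y^\gamma$ be a finite sum with polynomial coefficients $p_\gamma$, and suppose that $g^2\le f$ for $y>0$. We show that $g$ is even in $w$. Since $f$ is not even, Lemma 3 then gives the result. Write $|\gamma|=\gamma_1+\gamma_2$, and let $C$ denote constants.

Since $|g|\le C(1+w^2+y_1+y_2)$, fact (N) gives
$$\gamma\ge0,\qquad \deg p_\gamma\le2(1-|\gamma|).$$
At $w=\pm1$ we have $|g|\le C(y_1^{1/2}+y_2^{1/2}+y_1+y_2)$. So $p_\gamma(\pm1)=0$ whenever $|\gamma|<1/2$.

It follows that $p_0$ is a multiple of $w^2-1$, that $p_\gamma=0$ for $0<|\gamma|<1/2$, and that $p_\gamma$ is constant for $|\gamma|>1/2$. The odd part of $g$ is therefore $w\,h(y)$, where all exponents of $h$ satisfy $\gamma\ge0$ and $|\gamma|=1/2$.

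Now take $w=\sqrt{1+Y}$. Then
$$(1+Y)\,h(y)^2\le\tfrac12\big(f(w,y)+f(-w,y)\big)=y_2^2+3Y.$$
By (N), the exponents of $y_1^{1/2}h$ lie in the convex hull of $(0,1)$, $(\frac12,0)$ and $(0,\frac12)$. But they have total degree one and a positive first entry, which is impossible. Hence $h=0$. □

**Proposition 2** *The region $W_r$ has no exact test.*

**Proof:** Suppose that it has one, and take $U$ from Lemma 3. Every function that occurs in a decomposition satisfies
$$|g|\le C(1+w^2+|z|+|u|) \tag{2}$$
for some $C$. We may therefore assume that all elements of $U$ satisfy such a bound.

Since $u=\sigma+zw$, fact (N) places the exponents of $g$ in the convex hull of those of $1,w^2,z,zw,\sigma$. Hence
$$g=az+cu+b\,zw+\sum_{0\le\gamma<1}p_\gamma(w)\sigma^\gamma,$$
with constants $a,b,c$ and polynomials $p_\gamma$.

The function $g-az-cu$ also satisfies a bound (2). Set $u=0$, that is, $z=-\sigma/w$, with $w,\sigma>0$. This gives
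$$\Big|-b\sigma+\sum_\gamma p_\gamma(w)\sigma^\gamma\Big|\le C(1+w^2+\sigma/w).$$
By (N), every monomial $w^j\sigma^\gamma$ on the left has $j+3\gamma\le2$. Therefore $b=0$, and *$p_{1/2}$ is constant*.

Consider the linear section $x_3=-x_2$, $x_4=-x_1$ of $W_r$. On it, $\sigma=w^3-w$. It consists of the points with $w\in[-1,0]\cup[1,\infty)$ and one point at infinity. The quartic
$$R(w)=(w+2)(w^3-w)$$
equals $r(1,w,w^2)$ for some quadratic form $r$, and $r$ is nonnegative on the section. For each $\delta>0$, compactness gives $\lambda$ such that
$$r+\delta(x_0^2+x_2^2)+\lambda\big((x_3+x_2)^2+(x_4+x_1)^2\big)\in\mathcal C(W_r).$$
Restrict a decomposition of this form to the curve $\Gamma=\{w:w^3-w>0\}$ in the section, and let $\delta\to0$. By (G), we obtain $R=\sum_kg_k^2$ on $\Gamma$, with $g_k\in U$.

On $\Gamma$ the terms $az+cu$ are polynomials in $w$. So $g_k=\sum_{0\le\gamma<1}p_{k,\gamma}(w)\sigma^\gamma$, where $p_{k,1/2}$ is still constant. Let $w$ tend within $\Gamma$ to a root $\rho\in\{-1,0,1\}$ of $\sigma$. The root is simple, so
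$$g_k=\sum_\gamma p_{k,\gamma}(\rho)\sigma^\gamma+O(\sigma).$$
Since $g_k^2\le R=O(\sigma)$, we have $p_{k,\gamma}(\rho)=0$ for $\gamma<1/2$. Thus $R/\sigma$ tends to $\sum_kp_{k,1/2}^2$, which is the same number at all three roots. This contradicts $R/\sigma=w+2$. □

## 4 Main Results

The two models appear when a region is magnified at different rates in different directions. Convexity plays no part in this step.

**Theorem 1** *Let $S$ be a region and let $q\in\mathcal C(S)$. Suppose that, near a point $p$ of an affine chart,*
$$S\cap\{q=0\}=\{q=0,\ g_1\ge0,\dots,g_k\ge0\},$$
*where the $g_i$ are smooth. Suppose that $q,g_1,\dots,g_k$ vanish at $p$ and have linearly independent differentials there. Let $T$ be the common kernel of these differentials. Then $S$ has no exact test in either of the following cases:*

*(i) $k=1$, and the forms $q''|_T$ and $g_1''|_T$ are linearly independent;*

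*(ii) $k\ge2$, and $q''|_T\ne0$.*

**Proof:** Suppose that $S$ has an exact test. By Lemma 2(b), so does $X=S\cap\{q=0\}$. Put $p$ at the origin.

*Coordinates in case (i).* The rational function $g_1''/q''$ on $T$ is not constant. Choose $e\in T$ with $q''(e)\ne0$ at which its differential is nonzero. Subtract a multiple of $q$ from $g_1$ so that $g_1''(e)=0$. This does not change $X$.

There is then a vector $e'\in T$ such that $g_1''(we+ze')=-wz+\text{const}\cdot z^2$. Complete $w,z$ to linear coordinates $(w,z,t,u,v)$. Here
$$t=-dq/q''(e),\qquad u=dg_1,$$
and $v$ is a possibly empty list of further coordinates that vanish on $e$ and $e'$.

Give $w,z,t,u,v$ the weights $2,3,4,5,4$, and multiply each coordinate by $\varepsilon$ to the power of its weight. As $\varepsilon\to0$,
$$\varepsilon^{-4}q\to q''(e)(w^2-t),\qquad \varepsilon^{-5}g_1\to u-zw.$$
Indeed, all other terms of $q$ have weight at least five, and all other terms of $g_1$ have weight at least six.

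*Coordinates in case (ii).* Choose $e\in T$ with $q''(e)\ne0$. Subtract multiples of $q$ so that $g_i''(e)=0$ for all $i$. Take linear coordinates $(w,t,y,v)$ with $w(e)=1$, with $t$ as above, with $y_i=dg_i$, and with $v(e)=0$. Give $w$ weight one and all other coordinates weight two. Then
$$\varepsilon^{-2}q\to q''(e)(w^2-t),\qquad \varepsilon^{-2}g_i\to y_i.$$

*The limit.* In both cases the convergence is uniform on compact sets. Along a sequence $\varepsilon\to0$, the rescaled copies of $X$ converge to a region $X_\infty$. It has an exact test by Lemma 2(c).

Since $q$ vanishes on all of $X$, the limit lies in the quadric $x_0t=w^2$. Its points at infinity therefore satisfy $x_0=w=0$. Its affine points are limits of points that tend to $p$ before rescaling. So they satisfy $u\ge zw$ in case (i), and $y\ge0$ in case (ii).

Conversely, take a point with $t=w^2$ at which these inequalities are strict. A small change of $t$ solves the rescaled equation $q=0$, so the point belongs to $X_\infty$. As $X_\infty$ is closed, this determines its affine part.

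Intersect $X_\infty$ with $v=0$, and in case (ii) also with $y_3=\dots=y_k=0$. Then add the plane $\Pi$, which has an exact test. The result is $W_r$ or $W_c$, and it has an exact test by Lemma 2. This contradicts Proposition 2 or Proposition 1. □

A classical argument with the Codazzi equation describes what happens when (i) fails at every point.

**Lemma 4** *Let $M$ be an open part of $\{h_1=h_2=0\}\subset\mathbb R^d$ on which the two gradients are independent. Suppose that on every tangent space of $M$ the form $h_1''$ has rank at least two, and $h_2''$ is a multiple of it. Then $M$ lies locally in a hyperplane.*

**Proof:** Let $c$ be the multiple, which is a smooth function on $M$. Put $\eta=\nabla h_1$ and $\xi=\nabla h_2-c\nabla h_1\ne0$. Parametrize $M$ by $x(s)$, and denote partial derivatives by subscripts. Differentiating $h_i(x(s))=0$ twice shows that $\xi\cdot x_a=\xi\cdot x_{ab}=0$, and that the matrix $q_{ab}=\eta\cdot x_{ab}$ has rank at least two.

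It follows that $\xi_b\cdot x_a=0$, so $\xi_b=\alpha_b\xi+\beta_b\eta$. Differentiating $\xi\cdot x_{ac}=0$ gives $\beta_bq_{ac}=-\xi\cdot x_{abc}$. The right side is symmetric in its indices, so $\beta_bq_{ac}=\beta_aq_{bc}$. The rank condition forces $\beta=0$. Hence the normal vector $\xi$ has constant direction. □

We turn to sufficiency. A *piece* is a cone with nonempty interior of the form
$$P=K\cap\{\ell_1\ge0,\dots,\ell_m\ge0\},$$
where $K$ is round with form $Q$, and the $\ell_j$ are nonzero linear forms. The *sections* of the piece are the full sets $K\cap\{\ell_j=0\}$. A standard sufficient condition for $f\in\mathcal C(P)$ is
$$f=F+\mu Q+\sum_j\ell_j\,a_j,\qquad F\succeq0,\quad\mu\ge0,\quad a_j\in P^*. \tag{3}$$
This is a semidefinite condition, because $P^*=K^*+\sum_j\mathbb R_+\ell_j$.

The next lemma is a variant of the results in [19, 20, 5, 6] that permits degenerate $K$ and crossing sections. Its first step is related to Martínez's bound on the number of local minimizers in a ball [12].

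**Lemma 5** *If $f$ is nonnegative on a piece and on all its sections, then it has a representation (3).*

**Proof:** For $m=0$ this is the S-lemma, so let $m\ge1$. At a point of $K$ where $f<0$, no $\ell_j$ vanishes and some $\ell_j$ is negative. We claim that at most two sign patterns occur at such points.

Otherwise, take three points of $\operatorname{int}K$ with $f<0$ and with different patterns. For small $\varepsilon>0$, they lie in the round cone of $Q-\varepsilon|x|^2$ contained in $K$. After scaling, they lie in a planar elliptical disc $\Delta\subset K$. They belong to different components of $\Delta\cap\{f<0\}$.

If one of these components misses $\partial\Delta$, then $f$ has an interior local minimum. It is then convex on $\Delta$, and there is only one component. If all three meet $\partial\Delta$, then $f$ has at least six zeros on this ellipse, counted with multiplicity. But it can have at most four. This proves the claim.

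After renumbering, $f$ is therefore nonnegative on $P'=K\cap\{\ell_1\ge0,\ell_2\ge0\}$, where we allow $\ell_1=\ell_2$. Consider the cone
$$\mathcal R=\{X\succeq0:\ \langle Q,X\rangle\ge0,\ X\ell_1\in P',\ X\ell_2\in P'\}.$$
It is strictly feasible: sum $xx^T$ over a basis contained in $\operatorname{int}P'$. Since $P'^*\subset P^*$, conic duality reduces (3) to showing that $\langle f,X\rangle\ge0$ on each extreme ray of $\mathcal R$. Put $y_i=X\ell_i$.

Suppose that $Q(y_1)=0$. Write $X=y_1y_1^T/\ell_1(y_1)+X'$, omitting the first term if $y_1=0$. Then $X'\succeq0$, $X'\ell_1=0$ and $\langle Q,X'\rangle\ge0$. So $X'$ is a sum of matrices $xx^T$ with $x\in K\cap\{\ell_1=0\}$. Hence $\langle f,X\rangle\ge0$. The case $Q(y_2)=0$ is the same.

In the remaining case, both $y_i$ lie in $\operatorname{int}K$, and $\ell_i(y_i)>0$. Besides $X\succeq0$, only the constraints $\langle Q,X\rangle\ge0$ and $\ell_1^TX\ell_2\ge0$ can be active. If $s$ of them are active and $X$ has rank $r$, extremality gives $r(r+1)/2\le s+1$.

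If $\ell_1^TX\ell_2>0$, then $r=1$ and $X=y_1y_1^T/\ell_1(y_1)$. If $\ell_1^TX\ell_2=0$, then $r=2$ and $X=\sum_{i=1}^2y_iy_i^T/\ell_i(y_i)$. Since $y_i\in P'$, both cases give $\langle f,X\rangle\ge0$. □

We can now state the classification. Let
$$B=\{x\in\mathbb R^d:\ (1,x)\in K_1\cap\dots\cap K_m\}$$
be compact with nonempty interior, where each $K_i$ is a half-space or a round cone. Let $h_i$ be the linear or quadratic form of $K_i$, evaluated at $(1,x)$. Constraint $i$ is *active* at $x\in B$ if $h_i(x)=0$.

We call the description *regular* if the gradients of the active constraints are linearly independent at every point of $B$. A *ridge* is a connected component of a set $B\cap\{h_i=h_j=0\}$ with $i\ne j$.

**Theorem 2** *Let $d\ge4$, and let $B$ have a regular description as above. The following are equivalent.*

*(a) $B$ has an exact test.*

*(b) No three constraints are active at the same point, and every ridge lies in a hyperplane.*

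*(c) The cone over $B$ is a finite union of pieces, and it contains all their sections.*

*When these hold, $f$ is nonnegative on $B$ if and only if it satisfies (3) for every piece.*

**Proof:** Lemma 5 shows that (c) implies (a) and the last assertion.

*(a) implies (b).* We begin with an observation. Let $M\subset B$ be a compact manifold without boundary, cut out locally by a fixed set of active constraints. Let $p$ be a point of $M$ farthest from the origin, with tangent space $T$. Then
$$\text{for each nonzero } e\in T,\ \text{some active } h_i \text{ has } h_i''(e)\ne0. \tag{4}$$
To see this, take a curve in $M$ through $p$ with velocity $e$ and acceleration $a$. Maximality gives $p\perp T$ and $p\cdot a\le-|e|^2$, so $a\notin T$. Now use $dh_i(a)+2h_i''(e)=0$.

Suppose that three constraints are active at some point. Choose an inclusion-maximal active set $I$ with $|I|\ge3$. The points of $B$ with this active set form a compact manifold without boundary, of dimension $d-|I|$.

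If this dimension is positive, (4) gives an active round constraint $h_i$ with $h_i''|_T\ne0$. Theorem 1(ii), with $q=h_i$, contradicts (a). If the dimension is zero, dilate $B$ about a point of the manifold. The dilates increase to the tangent cone, which is simplicial. Its projective closure is a copy of the orthant $\mathbb R_+^{d+1}$. Lemma 2(c) and [4] again contradict (a).

Thus every ridge $M$ is a compact connected analytic manifold of dimension $d-2\ge2$. By Theorem 1(i), the two forms $h_i''$ and $h_j''$ are linearly dependent on each of its tangent spaces. By (4), one of them is definite on the tangent space at $p$, and hence at nearby points. Lemma 4 puts an open part of $M$ in a hyperplane. By analyticity, all of $M$ lies there.

*(b) implies (c).* Let $M$ be a ridge, contained in a hyperplane $H$. It is a compact hypersurface of $H$ without boundary, so it encloses an open subset of $H$. A linear constraint active on $M$ has zero set $H$. By regularity, at least one of the two active constraints is round. Call it $h_i$.

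The irreducible polynomial $h_i$ is nonzero at some enclosed point. Every line in $H$ through that point meets $M$ on both sides. Hence $h_i''$ is definite on $H$, and $M$ is the boundary of an ellipsoid $D\subset H$. Since $D\subset B$, the function $h_i|_H$ is positive inside $D$ and negative outside. So $D=B\cap H$, and the cone over $D$ is the full section of $K_i$ by the span of $\{1\}\times H$.

Call $D$ a *disc*. Every facet of $B$ given by a linear constraint is a disc, because its relative boundary is a ridge.

Different discs are disjoint. Otherwise $D\cap D'=B\cap H\cap H'$ would have an extreme point. That point would lie on the relative boundaries of both discs, whereas different ridges are disjoint.

Cut $B$ along the hyperplanes of all discs, and let $P$ be one of the resulting convex bodies. A disc that meets $P$ misses all the other hyperplanes, so it lies entirely in $\partial P$. Let $\ell_j\ge0$ be the inequalities given by these discs.

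The rest of $\partial P$ is a sphere of dimension $d-1\ge3$ with finitely many disjoint convex facets removed. It is nonempty and connected. Exactly one constraint is active at each of its points, so the same constraint $K$ is active throughout. This constraint is round, since flat facets are discs.

Now the cone over $P$ is contained in $K\cap\{\ell_j\ge0\text{ for all }j\}$, and its boundary is contained in the boundary of that cone. Both cones are convex with nonempty interior, so they are equal. Thus the cone over $P$ is a piece. The constraint $K$ is active on the rim of each disc in $\partial P$, so the sections are the cones over these discs. □

## 5 Examples

Theorem 2 shows that none of the following has an exact test when $d\ge4$:

- the ball with two cuts, $\{|x|\le1,\ x_1\ge0,\ x_2\ge0\}$;
- the box $[0,1]^d$;
- a regular intersection of balls in which three of the spheres meet at a point of the intersection.

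For two ellipsoids, a single transversal point can replace regularity.

**Theorem 3** *Let $d\ge4$. Let $E_i=\{q_i\ge0\}\subset\mathbb R^d$, for $i=1,2$, be ellipsoids whose boundaries meet transversally at some point. Then $E_1\cap E_2$ has an exact test if and only if $q_2-cq_1$ is a product of two affine functions for some $c>0$.*

**Proof:** Suppose that there is an exact test. By Theorem 1(i) and Lemma 4, the set $\{q_1=q_2=0\}$ lies in a hyperplane $H$ near the transversal point. Thus $q_2$ vanishes on an open part of the irreducible quadric $\partial E_1\cap H$. It follows that $q_2-cq_1$ vanishes on $H$ for some $c$, and so it factors. Comparing quadratic parts on $H$ gives $c>0$.

Conversely, let $q_2-cq_1=\ell\ell'$. Then
$$E_1\cap E_2=\big(E_1\cap\{\ell\ell'\ge0\}\big)\cup\big(E_2\cap\{\ell\ell'\le0\}\big).$$
Splitting by the signs of $\ell$ and $\ell'$ gives at most four pieces. Parts with empty interior can be discarded. All sections lie in $E_1\cap E_2$, because the ellipsoids coincide where $\ell\ell'=0$. Apply Lemma 5. □

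For example, the region
$$|x|^2\le1,\qquad \tfrac12(x_1^2+x_2^2)+2(x_3^2+x_4^2)\le1$$
in $\mathbb R^4$ has no exact test, since every homogenized combination $q_2-cq_1$ has rank at least three.

In contrast, $q_1=1-|x|^2$ and $q_2=q_1+x_1x_2$ give a region with an exact test. Its ridge consists of two crossing spheres and lies in no hyperplane. So regularity cannot be dropped from Theorem 2.

For a generic pair of homogeneous constraints, convex or not, the S-procedure is exact whenever any LMI is.

**Theorem 4** *Let $n\ge5$, and let $Q_1,Q_2$ be quadratic forms on $\mathbb R^n$ that are both positive at some point. Suppose that $\det(\lambda Q_1+\mu Q_2)$ has $n$ distinct roots on the complex projective line. Put $S=\{Q_1\ge0,\ Q_2\ge0\}$.*

*If the forms have no common nonzero real zero, then $\mathcal C(S)$ consists of the forms $F+\mu_1Q_1+\mu_2Q_2$ with $F\succeq0$ and $\mu_i\ge0$. Otherwise $S$ has no exact test.*

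**Proof:** The first case is known. Some combination of the two forms is positive definite [7], and the S-procedure is then lossless under strict feasibility [17].

For the second case, the assumption on the determinant implies that every nonzero combination has rank at least $n-1$. It also implies that the complex projective variety $\{Q_1=Q_2=0\}$ is a smooth irreducible complete intersection, contained in no hyperplane. Since it has a real point, its real points are Zariski dense in it.

At a real point $x$, let $T_x=\{Q_1x,Q_2x\}^\perp$. Suppose that a nonzero combination $Q$ vanishes on $T_x$. This subspace has codimension two, so $\operatorname{rank}Q\le4$. Then $n=5$, the form $Q$ is one of finitely many singular combinations up to scale, and $T_x$ contains its kernel vector $e$. So $x$ is orthogonal to $Q_1e$ and $Q_2e$, which are not both zero.

Choose $x$ outside the finitely many hyperplanes that arise in this way. The two restrictions to $T_x$ are then linearly independent, and Theorem 1(i) applies in an affine chart at $x$. □

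Finally, Lemma 2 transfers the theorem of [4] to the polyhedral cells that occur in the applications of [15].

**Theorem 5** *A cone $\{x:Ax\ge0\}$ with nonempty interior has an exact test if and only if $\operatorname{rank}A\le4$.*

**Proof:** Let $r=\operatorname{rank}A$. The cone is the product of a subspace and a pointed polyhedral cone $C$ of dimension $r$.

If $r\le4$, triangulate $C$. On each part, a Schur complement eliminates the free variables and leaves a copositive matrix of order $r$. By [8], this matrix is the sum of a positive semidefinite matrix and a nonnegative one. So each part has an exact test, and Lemma 2(a) applies.

If $r\ge5$, choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_r=C$ with $\dim F_i=i$. Choose a basis with $b_i\in F_i\setminus F_{i-1}$. Multiply the $i$-th coordinate by $\lambda^i$, and let $\lambda\to\infty$.

Each generator of $C$ in $F_i\setminus F_{i-1}$ tends in direction to $b_i$. Also, every image of $C$ contains all the $b_i$. The images therefore converge to the orthant $\mathbb R^r_+$. By Lemma 2 and [4], there is no exact test. □

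## 6 Conclusions

In dimension at least four, the existence of an exact test for a regular convex quadratic body can be read from the way its constraints meet. Either the test (3) is exact on a suitable decomposition, or no LMI is exact. In the second case, no finite level of any semidefinite hierarchy is exact for all quadratic objectives on that body.

Several cases remain open. We have not classified curved regions in dimension three, general descriptions with tangent constraints, or general nonconvex regions. Theorem 1 also needs a quadric in the boundary, so it says nothing about smooth convex bodies bounded by hypersurfaces of higher degree.
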